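# How Many Waiting Places Is Dynamic Pricing Worth in a Tandem Queue?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider who loses customers to a full tandem queue can either price dynamically or enlarge the first buffer. We determine the exchange rate between these remedies when reservation prices have a monotone hazard rate. Let $\rho$ be the demand rate at the monopoly price times the mean total service time. If $\rho^m+\rho\le1$, the static monopoly price with $m$ extra waiting places earns at least as much as optimal dynamic pricing without them. Thus one place suffices when $\rho\le1/2$, and the bound is asymptotically exact as $\rho\uparrow1$. More generally, whenever demand is below the maximum throughput of the line, a number of places depending only on the ratio of these two rates suffices. Neither result depends on the number of stations or on the buffer sizes. When demand exceeds the maximum throughput, quadratically many places can be necessary.

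## 1. Introduction

Container terminals and production lines pass each job through several stations with limited room between them. A job that finds the entrance full is turned away, and its payment is lost.

**Two remedies.** The provider can raise the price as the line fills, which requires solving a Markov decision process (MDP) with exponentially many states. Alternatively, the provider can keep one price and add waiting room. Suk and Wang (2017) proved that, under a utilization condition, the monopoly price is asymptotically optimal as the first buffer grows. They plot static and dynamic revenue against the buffer size and bound the vertical distance between the curves. We ask about the horizontal distance:

- How many extra waiting places does a static price need to match optimal dynamic pricing?
- Does this number grow with the existing buffer or with the length of the line?

Asymptotic optimality answers neither question. The two curves have the same limit, so a small vertical gap can correspond to a large horizontal one.

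### 1.1. Our Contributions

**A motivating example.** Take one station with service rate $1$ and one waiting place. Let reservation prices be exponential with mean $1$, and let demand at the monopoly price be $1/3$. That price earns $4/13\approx0.3077$ per unit time, and optimal dynamic pricing earns about $0.3116$. With a second waiting place, the monopoly price earns $13/40=0.325$.

**Summary of main contributions.**

1. On every line, $m$ places suffice if $\rho^m+\rho\le1$. Under the utilization condition of Suk and Wang, one place suffices for exponential reservation prices and for those uniform on an interval $[0,b]$.
2. If demand is a fraction $r<1$ of the maximum throughput, then $O\big(\frac1{1-r}\log\frac2{1-r}\big)$ places suffice, with an absolute constant. This covers long lines, where $\rho$ can be far above $1$.
3. In heavy traffic, the first bound has the correct leading constant and the second has the correct order. For $r>1$ and exponential reservation prices, every line needs a number of places at least quadratic in its first buffer.

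### 1.2. Literature Review

**Static pricing for single stations.** Paschalidis and Tsitsiklis (2000) establish asymptotic optimality of static prices in large loss systems. Besbes et al. (2022) and Bergquist and Elmachtoub (2026) give constant-factor guarantees for loss systems and for queues. When capacity binds, Kim and Randhawa (2018) and Qu and Varma (2026) show that dynamic control improves the order of the revenue loss. Theorem 3(b) adapts that phenomenon to tandem lines.

**Static pricing for tandem queues.** The closest works are Suk and Wang (2017), whose model we use, and Wang et al. (2019), who study two stations. Both compare static and dynamic pricing on the same line.

**Positioning.** Comparing a simple mechanism given extra resources with an optimal one goes back, for auctions, to Bulow and Klemperer (1996). We know of no such theorem for waiting room. Earlier guarantees bound from above the revenue that a static price loses. We also need a matching lower bound on what the *optimal* policy loses, although both losses are exponentially small and have no general closed form.

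### 1.3. Outline of This Paper

Section 2 gives the model and Section 3 the results. Sections 4 and 5 prove the two upper bounds. The lower bounds are proved in the Supporting Proofs.

## 2. System Description and MDP Formulation

### 2.1. The Tandem Queueing System

**System.** Station $j\in\{1,\dots,J\}$ has one exponential server of rate $\mu_j>0$ and $B_j\ge0$ waiting places. A server works only when the next station is not full (communication blocking). The state $s=(s_1,\dots,s_J)$ lists the numbers of customers, with $0\le s_j\le B_j+1$. We vary only $B=B_1$ and call $K=B+1$ the *capacity* of station 1. We write $e_1=(1,0,\dots,0)$.

**Arrivals.** Customers arrive in a Poisson process of rate $\lambda$, with independent reservation prices of distribution $F$. Put $\bar F(a)=1-F(a-)$. At price $a\in\mathcal A\subset\mathbb R_+$, customers are willing to buy at rate $\lambda_a=\lambda\bar F(a)$. A willing customer pays and enters if $s_1<K$, and is *lost* otherwise.

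**Assumption.** The function $\bar F$ is log-concave (monotone hazard rate), and $\mathcal A$ contains a maximizer $a_*$ of $a\bar F(a)$ over $\mathbb R_+$, with positive value.

Write $\nu=\lambda_{a_*}$. Optimality of $a_*$ makes $-1/a_*$ a supergradient of $\log\bar F$ at $a_*$, so

$$\lambda_a\le\nu\,e^{1-a/a_*}\qquad(a\in\mathcal A).\tag{1}$$

Our upper bounds use the assumption only through (1).

**Utilization and load.** The *saturated line* is the line in which station 1 never runs out of customers. Its throughput is denoted by $\theta$. The *utilization* and the *load* are

$$\rho=\nu\sum_{j=1}^J\frac1{\mu_j},\qquad r=\frac\nu\theta .$$

Suk and Wang assume $\lambda\sum_j1/\mu_j<1$, which gives $\rho<\bar F(a_*)$. We always have $r\le\rho$ (see the proof of Proposition 3), and the two can be far apart. With equal rates $\mu$ and no intermediate waiting places, $\theta>\mu/4$ for all $J$ (Derrida et al. 1993), whereas $\rho=J\nu/\mu$.

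### 2.2. Policies and Performance Metric

A policy $\pi$ assigns a price to each state. The resulting chain has generator $Q^\pi$ and a unique stationary distribution $\eta^\pi$. Its *gain* is

$$g^\pi=\sum_{s:\,s_1<K}\eta^\pi(s)\,\pi(s)\lambda_{\pi(s)} .$$

Let $g^{\rm dyn}(B)$ be the supremum of the gain over all policies, and $g^{\rm stat}(B)$ the supremum over constant ones. Let $g^{\rm sim}(B)$ be the gain of the *simple policy*, which always quotes $a_*$. If $L_K$ is the long-run rate of lost customers under the simple policy, then

$$g^{\rm sim}(B)=a_*(\nu-L_K).\tag{2}$$

## 3. Main Results

### 3.1. A Bounded Number of Places Suffices

**Theorem 1.** *For every line, every load and every $B\ge0$,*

$$g^{\rm dyn}(B)-g^{\rm sim}(B)\le a_*\nu-g^{\rm sim}(B+1).\tag{3}$$

*If the integer $m\ge1$ satisfies $\rho^m+\rho\le1$, then $g^{\rm sim}(B+m)\ge g^{\rm dyn}(B)$.*

*Proof.* See Section 4.

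**Theorem 2.** *If $r<1$ and the integer $m$ satisfies*

$$27\,r^{m/12}\le(1-\sqrt r)^3,$$

*then $g^{\rm sim}(B+m)\ge g^{\rm dyn}(B)$ for every $B\ge0$.*

*Proof.* See Section 5.

### 3.2. How Many Places Are Necessary

The lower bounds hold even when the static price is chosen optimally for the enlarged line.

**Theorem 3.** *Let reservation prices be exponential and $\mathcal A=\mathbb R_+$.*

*(a) If $J=1$, $\rho<1$, and the integer $m\ge0$ satisfies $\rho^m>2(1-\rho)/(2-\rho)$, then $g^{\rm stat}(B+m)<g^{\rm dyn}(B)$ for all large $B$.*

*(b) For every line with $r>1$ there is $c>0$ such that, for all large $B$, we have $g^{\rm stat}(B+m)<g^{\rm dyn}(B)$ whenever $0\le m\le cB^2$.*

*Proof.* See Sections EC.2 and EC.3.

For $0<x<1$, let $m(x)$ be the least $m$ such that $g^{\rm sim}(B+m)\ge g^{\rm dyn}(B)$ in every instance with $\rho\le x$. Define $\bar m(x)$ in the same way using $r\le x$. Solving the conditions of the three theorems for $m$ gives the following.

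**Corollary 1.** *We have $m(x)=1$ for $x\le1/2$, and $m(x)\ge2$ for $x>2-\sqrt2$. As $x\uparrow1$,*

$$m(x)\sim\frac1{1-x}\log\frac1{1-x},\qquad m(x)\le\bar m(x)\le(36+o(1))\,m(x).$$

**Insights.** For exponential reservation prices $\bar F(a_*)=1/e$, and for uniform ones on $[0,b]$ it equals $1/2$. The utilization condition of Suk and Wang therefore gives $\rho<1/2$ in both cases. In their motivating example with exponential reservation prices, $a_*=500$ and $\rho=0.9/e$. The price $500$ with one extra place thus matches optimal dynamic pricing at every buffer size.

Some restriction on $F$ is needed. If $\bar F(a)=\min\{1,1/a\}$ and $\mathcal A=\mathbb R_+$, high prices give $g^{\rm dyn}=a_*\nu$, which the simple policy does not reach with any finite buffer.

## 4. Proof of Theorem 1

We compare both remedies with one quantity. Let $\tau_K$ be the mean time to the first loss under the simple policy, starting from an empty line. No pricing policy brings the shortfall from $a_*\nu$ below $a_*/\tau_K$ (Proposition 1). Enough extra places do (Propositions 2 and 3).

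### 4.1. A Formula for the Number of Losses

Drive all lines by the same independent Poisson clocks. Clock 0 has rate $\nu$ and produces the willing arrivals. When clock $j\ge1$, of rate $\mu_j$, rings, station $j$ passes on a customer if it is nonempty and unblocked. Define:

- $A(u,t)$, the number of arrivals in $(u,t]$;
- $W(u,t)$, the number of completions at station 1 in $(u,t]$ for a saturated line started at time $u$ with stations $2,\dots,J$ empty;
- $W^s(t)$, the same count for a saturated line started at time 0 from $(s_2,\dots,s_J)$;
- $D(u,t)=A(u,t)-W(u,t)$, the *excess* of the interval $(u,t]$.

We use the standard min-plus description of the line (Baccelli et al. 1992). Starting from $s$, let $N_0$ be $s_1$ plus the number of admissions. For $j\ge1$, let $N_j$ be the number of completions at station $j$ minus $(s_2+\dots+s_j)$. Station $j$ holds $N_{j-1}-N_j$ customers, and a ring of clock $j$ performs

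$$N_j\leftarrow\min\{N_j+1,\;N_{j-1},\;N_{j+1}+B_{j+1}+1\}.$$

The last term is absent for $j=J$. The saturated line omits the term $N_0$. Its updates are monotone, and they commute with coordinatewise minima and with adding a constant to all counters. This has three consequences.

- **(P1)** $W(u,t)\ge W(u',t)$ for $u\le u'\le t$.
- **(P2)** Inserting one service ring raises each $W(u,t)$ by $0$ or $1$.
- **(P3)** $N_1(t)=\min\big\{W^s(t),\ \min_{0\le u\le t}[N_0(u)+W(u,t)]\big\}$.

To verify (P3), prove the corresponding formula for the whole vector $(N_1,\dots,N_J)$ by induction over the rings. At a ring at time $t$, the existing terms follow the saturated update. The new term $u=t$ is the constant vector $N_0(t)$. It restores the constraint $N_1\le N_0$ and affects nothing else.

Let $\Lambda^s_K(t)$ be the number of losses by time $t$ under the simple policy, starting from $s$. Write $\Lambda_K=\Lambda_K^0$.

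**Lemma 1.** *Give each interval $(u,v]$ the score $D(u,v)-K$. An interval $(0,v]$ may instead take the initial score $s_1+A(0,v)-W^s(v)-K$. Then $\Lambda_K^s(t)$ is the largest total score of a finite, possibly empty, family of disjoint intervals in $(0,t]$.*

For one station, this is the known link between two-sided reflection and truncated variation (cf. Łochowski 2013).

*Proof.* Abbreviate $\Lambda=\Lambda^s_K$. Substituting $N_0(u)=s_1+A(0,u)-\Lambda(u)$ in (P3), the number of customers at station 1 at time $v$ is

$$\max\Big\{s_1+A(0,v)-W^s(v),\ \max_{u\le v}[\Lambda(u)+D(u,v)]\Big\}-\Lambda(v).$$

This is at most $K$, so no interval scores more than the number of losses it contains. At a loss time $v$ it equals $K\ge1$. Hence some interval $(u,v]$ with $u<v$ scores exactly $\Lambda(v)-\Lambda(u)$. Choose such an interval for the last loss in $(0,t]$, and repeat on $(0,u]$. The resulting family scores $\Lambda(t)$. ∎

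For $s=0$ the two scores coincide. In particular, $\Lambda_K^s\ge\Lambda_K$.

### 4.2. Three Comparisons

The first comparison uses a logarithmic transformation, familiar from pricing under exponential demand (Gallego and van Ryzin 1994).

**Proposition 1.** $g^{\rm dyn}(B)\le a_*(\nu-1/\tau_K)$.

*Proof.* Let $\tau(s)$ be the mean time to the first loss from $s$ under the simple policy. Since $\Lambda_K^s\ge\Lambda_K$, we have $0<\tau(s)\le\tau_K$.

Put $x(s)=\tau(s+e_1)/\tau(s)$ if $s_1<K$, and $x(s)=0$ otherwise. Let $Q^{\rm ser}$ be the service part of the generator. The first-step equation for $\tau$ is

$$\nu\,(x(s)-1)+\frac{Q^{\rm ser}\tau(s)}{\tau(s)}=-\frac1{\tau(s)}.$$

Using $\log y\le y-1$, we obtain

$$Q^{\rm ser}\log\tau(s)\le\nu-\nu x(s)-1/\tau_K .$$

If $s_1<K$, the inequality $y\le e^{y-1}$ and (1) give, for every $a\in\mathcal A$,

$$\lambda_a\big(a/a_*+\log x(s)\big)\le\lambda_ae^{a/a_*-1}x(s)\le\nu x(s).$$

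Therefore, for every policy and every state,

$$\frac{\pi(s)\lambda_{\pi(s)}}{a_*}\,\mathbb I_{\{s_1<K\}}+Q^\pi\log\tau(s)\le\nu-\frac1{\tau_K}.$$

Averaging under $\eta^\pi$ removes the generator term. ∎

Now consider a line of capacity $K$ that starts empty and is emptied again at every loss. Its loss count $G_K(t)$ is a renewal process with mean cycle length $\tau_K$.

**Proposition 2.** *We have $\Lambda_K(t)-\Lambda_{K+1}(t)\le G_K(t)$. Consequently, $L_K-L_{K+1}\le1/\tau_K$.*

*Proof.* Take an optimal family for $\Lambda_K(t)$ consisting of $n$ intervals of positive score. Scoring this family at capacity $K+1$ shows that $\Lambda_{K+1}(t)\ge\Lambda_K(t)-n$.

Let $(u,v]$ be one of these intervals. Apply Lemma 1 from the last renewal at or before $u$, counting time 0 as a renewal. The line started empty at that time has a loss by time $v$, so the next renewal lies in $(u,v]$. Hence $n\le G_K(t)$. Divide by $t$ and let $t\to\infty$. ∎

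The next proof combines a Markov reward comparison (cf. van Dijk and Lamond 1988) with the hypoexponential server of Suk and Wang. We use that server only to bound the effect of one extra customer.

**Proposition 3.** *If $\rho<1$, then $L_{K+1}\le\rho L_K$.*

*Proof.* Let $Q_K$ and $\eta_K$ be the generator and stationary distribution of the simple policy at capacity $K$. The bias function

$$h(s)=\lim_{t\to\infty}\mathbb E\big[\Lambda^s_{K+1}(t)-\Lambda_{K+1}(t)\big]$$

solves $\nu\mathbb I_{\{s_1=K+1\}}+Q_{K+1}h=L_{K+1}$. On states with $s_1\le K$, the generators $Q_{K+1}$ and $Q_K$ differ only by the admission at $s_1=K$. Averaging under $\eta_K$ gives

$$L_{K+1}=\nu\sum_{s:\,s_1=K}\eta_K(s)\,[h(s+e_1)-h(s)].$$

Since $L_K=\nu\sum_{s:\,s_1=K}\eta_K(s)$, it suffices to bound each bracket by $\rho$.

Fix $s$ with $s_1=K$. By Lemma 1, $\Lambda^{s+e_1}_{K+1}(t)-\Lambda^s_{K+1}(t)$ is at most $1$. It vanishes unless the initial score $A(0,v)-W^s(v)$ is positive for some $v$. Thus

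$$h(s+e_1)-h(s)\le\mathbb P\big(A(0,v)>W^s(v)\text{ for some }v\big).\tag{4}$$

Divide time into *sweeps*. A sweep waits for a ring of clock $J$, then of clock $J-1$, and so on down to clock 1. We claim that station 1 of the saturated line completes a service in every sweep.

Suppose it does not, so that $J\ge2$ and no customer enters station 2 during the sweep. By downward induction on $j\ge2$, stations $2,\dots,j$ are not all full from the sweep's ring of clock $j$ onward. Indeed, if they are all full just before that ring, station $j$ is unblocked and releases a customer. So station 2 has room when clock 1 rings, a contradiction.

The sweep lengths $U_1,U_2,\dots$ are i.i.d. with mean $\sum_j1/\mu_j$, so the claim also proves $r\le\rho$. Let $V_1,V_2,\dots$ be the interarrival times. The event in (4) requires $\sum_{i\le n}(U_i-V_i)>0$ for some $n$. By Lindley's formula, the probability of this is the stationary probability of waiting in an $M/G/1$ queue with utilization $\rho$. That probability is $\rho$. ∎

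*Proof of Theorem 1.* Propositions 1 and 2 give $g^{\rm dyn}(B)\le a_*(\nu-L_K+L_{K+1})$, which is (3). If $\rho^m\le1-\rho$, then

$$L_{K+m}\le\rho^mL_K\le(1-\rho)L_K\le L_K-L_{K+1}\le1/\tau_K .$$

Now apply (2) and Proposition 1. ∎

## 5. Proof of Theorem 2

Proposition 3 bounds the effect of an extra customer uniformly over the downstream state. This is too crude for a long line, which can take very long to clear. Instead we study the largest excess in a time window. Gaussian isoperimetry forces its tail to decay at a definite relative rate at *every* level above $K$, even though we never estimate the tail itself.

### 5.1. Reduction to a Time Window

**Lemma 2.** *There is a function $\psi\ge0$ of $(s_2,\dots,s_J)$, with $\psi(0)=0$, such that in the saturated line $H=N_1-\psi$ has jumps in $[0,1]$ and drift $\theta$ in every state.*

*Proof.* For initial counters $N=(N_1,\dots,N_J)$, put $H(N)=\lim_{t\to\infty}[\mathbb E_NN_1(t)-\mathbb EW(0,t)]$. The saturated chain is finite and irreducible, so the limit exists and solves the Poisson equation. Thus $H$ has drift $\theta$.

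The function $H$ is monotone, commutes with adding a constant to all counters, and vanishes at $0$. Hence its jumps lie in $[0,1]$, and $N_1-H$ depends only on $(s_2,\dots,s_J)$. Finally, $N_j\le N_1$ for all $j$, so $H\le N_1$. ∎

For the rest of this section, rescale time so that $\theta=1$ and $\nu=r$. Put $z=\sqrt r$ and $\gamma=(1-z)^2$.

Start the saturated line empty. We have $z^d-1\le d(z-1)$ for $d\in[0,1]$, and $r(1/z-1)+(z-1)=-\gamma$. Therefore $e^{\gamma t}z^{H(t)-A(0,t)}$ is a supermartingale starting at $1$. Since $D(0,t)\le A(0,t)-H(t)$, the maximal inequality yields

$$\mathbb P\Big(\sup_{t\ge\ell}D(0,t)\ge i\Big)\le z^ie^{-\gamma\ell}.\tag{5}$$

For a window length $T>0$, define

$$Z=\max_{0\le u\le v\le T}D(u,v),\qquad p_k=\mathbb P(Z\ge k),\qquad q_k=\mathbb P(Z=k).$$

By Lemma 1, $p_{k+1}$ is the probability that the first loss at capacity $k$ occurs by time $T$. Successive windows independently contain an interval of excess at least $K+1$ with probability $p_{K+1}$, so

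$$1/\tau_K\ge p_{K+1}/T.\tag{6}$$

**Proposition 4.** *For all $T>0$ and $n\ge1$,*

$$L_n\le\frac2T\sum_{k>n}\frac{p_k}{1-p_k}+\frac{z^ne^{-\gamma T/2}}{1-z}.$$

*Proof.* Take an optimal family for $\Lambda_n(t)$ with positive scores. Each of its intervals $(u,v]$ has a first arrival, at some time $w$. Call the interval *long* if $v-w\ge T/2$.

By (P1), the interval scores at most $D(w,v)+1-n$. Sum over arrival times $w\le t$ and apply (5) after each of them. The long intervals have expected total score at most $rt\sum_{i\ge n}z^ie^{-\gamma T/2}$.

For each remaining interval, move $u$ to just before $w$, so that the length is at most $T/2$. By (P1), this does not lower the score. The interval now lies in a window $(iT/2,\,iT/2+T]$ for some integer $0\le i\le2t/T$. By Lemma 1, the intervals assigned to one window have expected total score at most $\mathbb E\Lambda_n(T)$. Dividing by $t$, letting $t\to\infty$ and using $r<1$, we get

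$$L_n\le\frac2T\,\mathbb E\Lambda_n(T)+\frac{z^ne^{-\gamma T/2}}{1-z}.$$

Since $\Lambda_k(T)=0$ for large $k$, Proposition 2 gives $\Lambda_n(T)\le\sum_{k\ge n}G_k(T)$. Finally, $\mathbb P(G_k(T)\ge i)\le p_{k+1}^i$, because each of the first $i$ cycles must last at most $T$. ∎

### 5.2. Decay of the Largest Excess

Let $\mathcal I=\varphi\circ\Phi^{-1}$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Consider a Poisson process with finite nonatomic intensity measure $\kappa$. Let $f$ be the indicator of an event, and let $\nabla_yf$ be the change in $f$ when a point is added at $y$. We use two known facts.

The first is the inequality of Bobkov and Götze (1999) in its Poisson form (see also Houdré and Privault 2008). Section EC.1 recalls its proof:

$$\mathcal I(\mathbb Ef)\le\mathbb E\Big[\Big(2\int(\nabla_yf)^2\,\kappa(dy)\Big)^{1/2}\Big].\tag{7}$$

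The second is the Margulis–Russo formula (Last and Penrose 2017, Chapter 19):

$$\frac{d}{dc}\,\mathbb E_{c\kappa}f\,\Big|_{c=1}=\mathbb E\int\nabla_yf\,\kappa(dy).\tag{8}$$

The total rate of the service clocks can be arbitrarily large. The key step below bounds their combined influence by that of the arrival clock alone.

**Proposition 5.** *If $k\ge0$ and $p_{k+1}\le1/2$, then*

$$p_{k+1}\sqrt{\log\frac1{2p_{k+1}}}\le\sqrt{2rT}\,\big(q_k+\sqrt{q_kq_{k+1}}\big).$$

*Proof.* View all rings in $(0,T]$ as one Poisson process, and take $f=\mathbb I_{\{Z\ge k+1\}}$. An added arrival raises $Z$ by $0$ or $1$. By (P2), an added service ring lowers it by $0$ or $1$. Let

$$\alpha=\kappa\{y:\nabla_yf=1\},\qquad\sigma=\kappa\{y:\nabla_yf=-1\}.$$

Then $\alpha\le rT\,\mathbb I_{\{Z=k\}}$, and $\sigma$ vanishes outside $\{Z=k+1\}$.

Multiplying all rates by $c$ has the same effect on the law of $Z$ as replacing $T$ by $cT$. So $\mathbb E_{c\kappa}f$ is nondecreasing in $c$, and (8) gives

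$$\mathbb E\sigma\le\mathbb E\alpha\le rTq_k .$$

By (7) and the Cauchy–Schwarz inequality,

$$\mathcal I(p_{k+1})\le\sqrt2\,\big(\mathbb E\sqrt\alpha+\mathbb E\sqrt\sigma\big)\le\sqrt{2rT}\,\big(q_k+\sqrt{q_kq_{k+1}}\big).$$

It remains to show that $\mathcal I(p)\ge p\sqrt{\log(1/(2p))}$ for $p=1-\Phi(x)$ with $x\ge0$. The normal hazard rate $\chi$ is increasing and satisfies $\chi(x)\ge x$. Hence

$$\log\frac1{2p}=\int_0^x\chi(u)\,du\le\chi(x)^2=\Big(\frac{\mathcal I(p)}p\Big)^2.\qquad∎$$

*Proof of Theorem 2.* As a function of $T$, the probability $p_{K+1}$ increases continuously from $0$ to $1$. We may therefore choose $T$ so that

$$p:=p_{K+1}=\tfrac12e^{-\gamma T/4}.$$

For $k\ge K+1$ we then have $\log(1/(2p_{k+1}))\ge\gamma T/4$. The window length cancels in Proposition 5, leaving

$$p_{k+1}\le\frac{2\sqrt2\,z}{1-z}\big(q_k+\sqrt{q_kq_{k+1}}\big).$$

Put $S_n=\sum_{k\ge n}p_k$ and $b=6z/(1-z)$. Sum over $k\ge n$, where $n\ge K+1$. Since $\sum_{k\ge n}\sqrt{q_kq_{k+1}}\le p_n$ and $4\sqrt2<6$, we obtain

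$$S_{n+1}\le b\,p_n=b\,(S_n-S_{n+1}).$$

Thus $S_{K+2}\le bp$ and, by the arithmetic–geometric mean inequality,

$$S_{n+1}\le\frac{6z}{1+5z}\,S_n\le z^{1/6}S_n .$$

The hypothesis forces $m\ge1$, so $S_{K+m+1}\le6p\,z^{m/6}/(1-z)$. Also,

$$e^{-\gamma T/2}=2p\,e^{-\gamma T/4}\le\frac{8p}{e\gamma T}\le\frac{3p}{\gamma T}.$$

Apply Proposition 4 with $n=K+m$, noting that $p_k\le1/2$ throughout its sum:

$$L_{K+m}\le\frac pT\left(\frac{24z^{m/6}}{1-z}+\frac{3z^m}{(1-z)^3}\right)\le\frac pT\cdot\frac{27\,r^{m/12}}{(1-\sqrt r)^3}\le\frac pT .$$

By (6), $L_{K+m}\le1/\tau_K$. Equation (2) and Proposition 1 complete the proof. ∎

## 6. Concluding Comments

When monopoly demand is below the maximum throughput, dynamic pricing is worth a bounded number of waiting places, however long the line and however large its buffers. When $\rho\le1/2$, it is worth at most one.

Three points remain unsettled. The largest utilization at which one place always suffices lies between $1/2$ and $2-\sqrt2$. The constants in Theorem 2 are large, and we do not know whether Theorem 1 holds with $r$ in place of $\rho$. We have also not treated the critical load $r=1$.

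# Supporting Proofs

## EC.1. Proof of (7)

This known argument is included for completeness. The function $\mathcal I$ is concave and nonnegative, with $\mathcal I''=-1/\mathcal I$. Concavity gives $\mathcal I(x+t(y-x))\ge(1-t)\mathcal I(x)$ for $t\in[0,1]$. Taylor's formula then yields

$$\mathcal I(x)\,\big[\mathcal I(x)+\mathcal I'(x)(y-x)-\mathcal I(y)\big]\le(y-x)^2 .$$

Taking $x=\mathbb Ef$ and $y=f$, every $[0,1]$-valued $f$ satisfies

$$\mathcal I(\mathbb Ef)^2-\big(\mathbb E\,\mathcal I(f)\big)^2\le2\,\mathcal I(\mathbb Ef)\big[\mathcal I(\mathbb Ef)-\mathbb E\,\mathcal I(f)\big]\le2\operatorname{Var}f .$$

Minkowski's inequality and induction on the coordinates extend this to product spaces:

$$\mathcal I(\mathbb Ef)\le\mathbb E\Big[\Big(\mathcal I(f)^2+2\sum_i\operatorname{Var}_if\Big)^{1/2}\Big],$$

where $\operatorname{Var}_i$ is the variance in coordinate $i$.

Now let $f$ be an indicator, so that $\mathcal I(f)=0$. Cut the space of the Poisson process into $n$ cells $C_i$ of equal intensity. An empty cell has $\operatorname{Var}_if\le\int_{C_i}(\nabla_yf)^2\kappa(dy)+O(n^{-2})$, and an occupied cell has $\operatorname{Var}_if=O(1/n)$. The expected number of occupied cells is bounded, so letting $n\to\infty$ proves (7). ∎

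## EC.2. Proof of Theorem 3(a)

Choose units so that $\mu_1=a_*=1$. Then $\lambda_a=\rho e^{1-a}$.

**Static prices.** At capacity $n=K+m$, the gain of price $a$ falls short of $\rho$ by

$$\rho\,(1-ae^{1-a})+\frac{a\,\lambda_a^{\,n+1}}{1+\lambda_a+\dots+\lambda_a^{\,n}}.$$

Both terms are nonnegative, and their sum at $a=1$ is at most $\rho^{n+1}$. By the first term, any price that does at least as well satisfies $|a-1|=O(\rho^{n/2})$. By the second, as $B\to\infty$,

$$\rho-g^{\rm stat}(B+m)=(1+o(1))(1-\rho)\rho^{K+m+1}.\tag{9}$$

**A dynamic policy.** Define $c_1=\rho$ and $c_{i+1}=\rho(1-e^{-c_i})$. Since $1/(1-e^{-c})\ge1/c+1/2$ for $c>0$, we have $\rho^{i+1}/c_{i+1}\ge\rho^i/c_i+\rho^i/2$. Summing over $i$ gives

$$\lim_{i\to\infty}\frac{c_i}{\rho^i}\le\frac{2(1-\rho)}{2-\rho}.$$

Let $\pi$ quote $1+c_{K-s}$ in each state $s<K$. Choose $V$ with $V(s+1)-V(s)=-c_{K-s}$. The revenue rate plus $Q^\pi V$ equals $\rho$ in every state $s\ge1$, and equals $\rho-c_{K+1}$ in state $0$. Hence $\rho-g^\pi=c_{K+1}\eta^\pi(0)$.

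We have $1/\eta^\pi(0)=\sum_{s=0}^K\prod_{i<s}\rho e^{-c_{K-i}}$ and $c_i\to0$. Fatou's lemma gives $\limsup\eta^\pi(0)\le1-\rho$. Therefore

$$\rho-g^{\rm dyn}(B)\le(1+o(1))(1-\rho)\rho^{K+1}\,\frac{2(1-\rho)}{2-\rho}.$$

Comparison with (9) proves the claim. ∎

## EC.3. Proof of Theorem 3(b)

Take $a_*=1$, so that $\lambda=e\nu>2\theta$. The price that produces demand rate $y\in(0,\lambda]$ is $a(y)=1+\log(\nu/y)$. The function $R(y)=ya(y)$ is concave, and $R'(\theta)=\log r>0$. Constants below may depend on the fixed parameters of the line, but not on $K$.

By Lemma 2, the quantity $s_1+\psi(s)$ rises by $1$ at an admission and falls by an amount in $[0,1]$ at a service. Its service drift is $-\theta$ when $s_1\ge1$, and lies in $[-\theta,0]$ when $s_1=0$. In particular, throughput never exceeds $\theta$. Put $\bar\psi=\max\psi$.

**Static prices.** Suppose that $|y-\theta|\le1/K$. Apply Lemma 1, with arrival rate $y$, to consecutive intervals of length $K^2$. Since $\mathbb EW(0,t)\le\theta t+\bar\psi$, Jensen's inequality and the central limit theorem bound the loss rate below by

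$$K^{-2}\,\mathbb E\big(A(0,K^2)-\theta K^2-\bar\psi-K\big)^+\ge c_0/K$$

for some $c_0>0$ and all large $K$. Fix $\varepsilon\in(0,1)$ with $\varepsilon R'(\theta)\le c_0/2$. There are three cases.

- If $|y-\theta|\le\varepsilon/K$, then $a(y)\ge1$ for large $K$, and the gain is at most $R(\theta)-c_0/(2K)$.
- If $y<\theta-\varepsilon/K$, the gain is at most $R(\theta-\varepsilon/K)$.
- If $y>\theta+\varepsilon/K$, the gain is at most $\theta\,a(\theta+\varepsilon/K)$.

Thus, for some $c'>0$ and all large $B$,

$$g^{\rm stat}(B)\le R(\theta)-c'/K.\tag{10}$$

**A dynamic policy.** We use a tandem analogue of the gradual control of Qu and Varma (2026). Put

$$Y=s_1+\psi(s)+26,\qquad n=K+\bar\psi+52,\qquad V(x)=-\log x-\log(n-x).$$

Choose the demand rate $y=\theta-13\theta V'(Y)$. It lies in $[\theta/2,\,3\theta/2]$, because $26\le Y\le n-26$.

The drift of $Y$ equals $y-\theta$ when $0<s_1<K$. It is no larger when $s_1=K$, and no smaller when $s_1=0$. For large $K$, $V'(Y)$ is positive in the first boundary case and negative in the second, and is bounded away from zero in both. Also, $V''(Y+t)\le4V''(Y)$ for $|t|\le1$. Taylor's formula therefore gives

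$$Q^\pi V(Y)\le-13\theta\,V'(Y)^2+6\theta\,V''(Y).$$

Since $\min\{1/x,\,1/(n-x)\}\le2/n$, we have $V''\le2(V')^2+12/n^2$. Taking stationary expectations yields $\mathbb E[V'(Y)^2]\le72/K^2$.

It follows that $\mathbb E[(y-\theta)^2]$ and $\mathbb P(s_1\in\{0,K\})$ are $O(K^{-2})$. The mean drift of $Y$ is zero, so $\mathbb E[y-\theta]=O(K^{-2})$ as well. Expanding $R$ around $\theta$,

$$g^{\rm dyn}(B)\ge\mathbb E\big[R(y)\,\mathbb I_{\{s_1<K\}}\big]\ge R(\theta)-C/K^2 .$$

By (10), $g^{\rm stat}(B+m)\ge g^{\rm dyn}(B)$ forces $K+m\ge c'K^2/C$. This proves the claim. ∎
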